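\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}

\title{Superquadratic Convergence of the 2D Rayleigh Quotient Iteration at Nonsingular Simple 2D-Eigenvalues, and a Faster Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Su and Bai proved that their 2D Rayleigh quotient iteration (2DRQI) converges locally quadratically to a nonsingular 2D-eigentriplet of a Hermitian matrix pair. We show that at every nonsingular simple 2D-eigentriplet the same algorithm has local order at least $1+\sqrt2$. If an explicit polynomial is nonconstant, this is the exact order for almost every nearby start; otherwise the order is higher still. At nonsingular multiple 2D-eigentriplets the order can be exactly two on an open set of starts. We then revise the iteration, keeping one factorization and two linear solves per step. The revised iteration has local order at least $3$ at nonsingular simple 2D-eigentriplets and at least $(3+\sqrt5)/2$ at nonsingular multiple ones. The latter order extends to singular 2D-eigentriplets of any multiplicity that satisfy a transversality condition. All results are for exact arithmetic.
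\end{abstract}

\section{Introduction}

Let $A,C\in\mathbb C^{n\times n}$ be Hermitian, with $C$ indefinite. The 2D eigenvalue problem (2DEVP) asks for $\mu,\lambda\in\mathbb R$ and $x\in\mathbb C^n$ with
\begin{equation}\label{eq:2devp}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1.
\end{equation}
A solution $(\mu,\lambda,x)$ is a \emph{2D-eigentriplet}, made up of a \emph{2D-eigenvalue} $(\mu,\lambda)$ and a \emph{2D-eigenvector} $x$.

Lu, Su and Bai developed the theory of this problem and proposed the 2DRQI to solve it \cite{I,II,LSB}. In \cite[Theorems 5.1 and 6.1]{III} they proved local quadratic convergence at nonsingular 2D-eigentriplets, simple and multiple. To our knowledge these are the best rates known for the 2DRQI. They also remarked, without proof, that their approach applies to singular 2D-eigenvalues where eigencurves with slopes of both signs meet.

Several other methods address related problems. Plestenjak \cite{P} gave a Gauss--Newton method for a more general problem and proved quadratic convergence in the generic case. For extreme eigenvalues there is the subspace method of Kangal, Meerbergen, Mengi and Michiels \cite{KMMM}, which solves a full-size eigenvalue problem at each step. With one parameter, it has order $1+\sqrt2$ at smooth optimizers, as shown by Kressner, Lu and Vandereycken \cite{KLV}. Kangal and Mengi \cite{KM} proved quadratic convergence of a version of it at generic nonsmooth optimizers.

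In this paper we prove three local results.
\begin{enumerate}
\item At every nonsingular simple 2D-eigentriplet, the unmodified 2DRQI has order at least $1+\sqrt2\approx2.41$. Thus two linear solves per step achieve the order obtained in \cite{KLV} with exact eigenvectors. This order is exact for almost every nearby start if and only if the determinant of the Jacobian, as a function of $\mu$ alone, is nonconstant (Theorem~\ref{thm:simple}).
\item At a nonsingular multiple 2D-eigentriplet that belongs to the smallest eigenvalue and satisfies a rank condition, the 2DRQI has order exactly two on an open set of starts, and its vectors do not converge (Theorem~\ref{thm:double}). A better general rate in the multiple case therefore requires changing the algorithm.
\item A revised 2DRQI, with the same number of factorizations and solves, has order at least $3$ at nonsingular simple 2D-eigentriplets. It has order at least $(3+\sqrt5)/2\approx2.62$ at \emph{transversal} 2D-eigentriplets (Theorem~\ref{thm:revised}). These include all nonsingular multiple ones, and singular ones of every multiplicity $m\ge3$. The algorithm need not know the multiplicity.
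\end{enumerate}

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:recap} recalls the 2DRQI, and Section~\ref{sec:pert} collects perturbation results. Sections~\ref{sec:simple} and~\ref{sec:double} analyze the 2DRQI, and Section~\ref{sec:revised} analyzes its revision. Section~\ref{sec:concl} concludes. Two scalar inequalities are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Fix a target 2D-eigentriplet $(\mu_*,\lambda_*,x_*)$, and put
\[
H=A-\mu_*C-\lambda_*I,\qquad \cE=\ker H,\qquad m=\dim\cE .
\]
Let $\Pi$ be the orthogonal projector onto $\cE$ and $H^\dagger$ the pseudoinverse of $H$. Call $v$ \emph{neutral} if $v^HCv=0$. The set $\cX_*$ of 2D-eigenvectors for $(\mu_*,\lambda_*)$ consists of the unit neutral vectors in $\cE$. The errors of a triplet $(\mu,\lambda,x)$ with $\|x\|=1$ are
\[
\eta=|\mu-\mu_*|+|\lambda-\lambda_*|,\qquad
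\delta=\dist(x,\cX_*),\qquad \epsilon=\eta+\delta .
\]
A subscript $k$ refers to the $k$th iterate, and a subscript $+$ to the result of one step. A sequence $\epsilon_k$ converges with \emph{order at least} $p>1$ if $\epsilon_k\le\kappa\exp(-\omega p^k)$ for some $\kappa,\omega>0$.

All iterations below commute with translations of the $(\mu,\lambda)$-plane. \emph{In lemmas and proofs we therefore take $\mu_*=\lambda_*=0$, so that $A=H$}, and we write $S=\mu C+\lambda I$.

The notation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, implied constants and thresholds for ``small'' depend only on $A$, $C$ and the target.

\subsection{Nonsingular and transversal 2D-eigentriplets}

The target is \emph{nonsingular} if the Jacobian
\[
J(\mu,\lambda,x)=\begin{bmatrix}A-\mu C-\lambda I&-Cx&-x\\-x^HC&0&0\\-x^H&0&0\end{bmatrix}
\]
is invertible there. By \cite[Lemma 2.1, Theorems 2.2 and 2.3]{III}, this happens in exactly two cases.

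\begin{itemize}
\item \emph{Simple:} $m=1$ and the eigencurve $\lambda(\mu)$ through the target has $\lambda''(\mu_*)\ne0$. Its unit eigenvector $x(\mu)$ satisfies $\lambda'(\mu)=-x(\mu)^HCx(\mu)$ and can be chosen analytic, with $x(\mu_*)=x_*$ and
\begin{equation}\label{eq:y}
y:=x'(\mu_*)=H^\dagger Cx_*,\qquad Hy=Cx_*,\qquad
h:=x_*^HCy=y^HHy=-\tfrac12\lambda''(\mu_*)\ne0 .
\end{equation}
\item \emph{Multiple:} $m=2$ and $C$ is indefinite on $\cE$. Then $J(\mu_*,\lambda_*,\bar x)$ is invertible for every $\bar x\in\cX_*$.
\end{itemize}

\begin{definition}
The target is \emph{transversal} if $\gamma:=\|\Pi Cx_*\|>0$.
\end{definition}

For a transversal target we put $y=\Pi Cx_*/\gamma$. The vectors $x_*,y\in\cE$ are orthonormal, and
\begin{equation}\label{eq:CE}
[x_*,y]^HC[x_*,y]=\begin{bmatrix}0&\gamma\\\gamma&c\end{bmatrix},\qquad c=y^HCy,
\end{equation}
is indefinite. In particular $m\ge2$. For $m=2$, transversal is the same as nonsingular. For $m\ge3$ the target is always singular. If the compression of $C$ to $\cE$ is invertible, that is, if no analytic eigencurve through $(\mu_*,\lambda_*)$ has slope zero there, then every $x_*\in\cX_*$ gives a transversal target.

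If $Cx_*\neq0$ and $Z$ is an orthonormal basis matrix of $\{x_*,Cx_*\}^\perp$, block elimination gives
\begin{equation}\label{eq:det}
\det J(\mu,\lambda,x_*)=\|Cx_*\|^2\det\bigl(Z^H(A-\mu C-\lambda I)Z\bigr).
\end{equation}

\section{Recap of the 2DRQI}\label{sec:recap}

The material of this section is from \cite[Section 3]{II}. Let $\cV$ be a two-dimensional subspace on which $C$ is indefinite. Choose an orthonormal basis matrix $V$ with $V^HCV=\Diag(c_1,c_2)$, $c_1>0>c_2$, and write $V^HAV=(a_{ij})$. Up to a phase, the unit neutral vectors of $\cV$ are
\begin{equation}\label{eq:neutral}
v=\frac{1}{\sqrt{c_1-c_2}}\,V\begin{bmatrix}\sqrt{-c_2}\\\alpha\sqrt{c_1}\end{bmatrix},\qquad|\alpha|=1 .
\end{equation}
For such a vector, $(A-\nu C-\theta I)v\perp\cV$ holds exactly for
\begin{equation}\label{eq:nutheta}
\nu=\nu(v)=\frac{v^HCVV^HAv}{-\det(V^HCV)},\qquad \theta=\theta(v)=v^HAv .
\end{equation}
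If $\nu$ is real, $(\nu,\theta,v)$ is a \emph{2D Ritz triplet} of $\cV$, with \emph{Ritz value} $(\nu,\theta)$.

One has $\Imag\nu=\Imag(\alpha a_{12})/\sqrt{-c_1c_2}$. Suppose that $a_{12}\ne0$, or equivalently that $V^HAV$ and $V^HCV$ do not commute. Then there are exactly two Ritz triplets up to phase. They correspond to $\alpha=\pm|a_{12}|/a_{12}$ and have different values of $\theta$. Since $c_1\ne c_2$, the formulas above show that both are locally real analytic functions of the $2\times2$ pair, in whatever orthonormal basis the pair is given.

A step of the 2DRQI from $(\mu_k,\lambda_k,x_k)$ uses the subspace $\cV_k=\cV(\mu_k,\lambda_k,x_k)$, where
\begin{equation}\label{eq:V}
\cV(\mu,\lambda,x)=\{v:\ (A-\mu C-\lambda I)v\in\Span\{x,Cx\}\}.
\end{equation}
When $J(\mu_k,\lambda_k,x_k)$ is invertible, $\cV_k$ has dimension two and is computed by one factorization of this matrix and two solves. The next iterate is the Ritz triplet of $\cV_k$ that minimizes
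\begin{equation}\label{eq:rule}
|\nu-\mu_k|+|\theta-\lambda_k| .
\end{equation}
The further rules of \cite{II}, for $a_{12}=0$ or for $C$ not indefinite on $\cV_k$, will not be needed.

\section{Results from perturbation analysis}\label{sec:pert}

The first lemma produces exact elements of the subspace \eqref{eq:V}. It does not require $\|x\|=1$.

\begin{lemma}\label{lem:G}
Suppose $J(\mu,\lambda,x)$ is invertible. Let $G$ be the leading $n\times n$ block of its inverse, and let $M=H-S$. Then $G$ is Hermitian, $\ker G=\Span\{x,Cx\}$, $GMG=G$, and $I-GM$ maps $\mathbb C^n$ into $\cV(\mu,\lambda,x)$.
\end{lemma}

\begin{proof}
The matrix $G$ is Hermitian because $J$ is. Put $B=[Cx,x]$. The first block column of $JJ^{-1}=I$ reads $MG=I+BK$ and $B^HG=0$ for some matrix $K$. Hence $GB=0$ and $GMG=G$, and $Gv=0$ implies $v=-BKv$. Finally, $M(I-GM)=-BKM$.
\end{proof}

\begin{lemma}\label{lem:neutral}
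(i) Fix $\gamma_0>0$. Let $Q$ be the orthogonal projector onto a subspace $\mathcal W$, and let $v\in\mathcal W$ satisfy $\|QCv\|\ge\gamma_0$. If $s=|v^HCv|+|\|v\|-1|$ is small, then $\mathcal W$ contains a unit neutral vector within $O(s)$ of $v$. The constants depend only on $\gamma_0$ and $\|C\|$.

(ii) For a transversal target, $\dist(v,\cX_*)\asymp\|Hv\|$ for all unit neutral $v$ near $x_*$.
\end{lemma}

\begin{proof}
(i) Put $g=QCv$. For real $t$,
\[
(v+tg)^HC(v+tg)=v^HCv+2t\|g\|^2+t^2g^HCg .
\]
This polynomial has a real root $t=O(s)$. Normalize the corresponding vector $v+tg$.

(ii) Clearly $\|Hv\|\le\|H\|\dist(v,\cX_*)$. Conversely, $\|v-\Pi v\|\le\|H^\dagger\|\|Hv\|$, so (i) applies to $\Pi v\in\cE$ with $\gamma_0=\gamma/2$ and $s=O(\|Hv\|)$.
\end{proof}

The next lemma is the source of the gain over \cite{III}. There the error of $\nu$ is bounded by a multiple of the error of the Ritz vector. It is much smaller when the subspace also approximates the derivative $y$.

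\begin{lemma}\label{lem:ritz}
Let the target be nonsingular and simple. Let $\cV=\Span\{x_*+d,\,y+f\}$ with small $d,f\perp x_*$. Then $C$ is indefinite on $\cV$, and $\cV$ has exactly two Ritz triplets up to phase. One Ritz value is bounded away from $(0,0)$. The other, $(\nu,\theta)$, has a Ritz vector proportional to $x_*+e_+$ with $e_+\perp x_*$. The triple $(\nu,\theta,e_+)$ is real analytic in $(d,f)$, and
\begin{align}
e_+&=d+O\bigl(|x_*^HCd|+\|d\|^2+\|d\|\|f\|\bigr),\label{eq:r1}\\
h\nu&=\Real(f^HHe_+)+O\bigl(\|e_+\|^2+\|e_+\|\|f\|^2\bigr),\label{eq:r2}\\
|\theta|&\le\|H\|\,\|e_+\|^2.\label{eq:r3}
\end{align}
\end{lemma}

\begin{proof}
First let $d=f=0$ and use the orthonormal basis $x_*,\,y/\|y\|$. By \eqref{eq:y}, $H$ compresses to $\Diag(0,h/\|y\|^2)$. The compression of $C$ has $(1,1)$ entry $0$ and off-diagonal entries $h/\|y\|\neq0$. It is thus indefinite and does not commute with that of $H$. One of the two Ritz triplets is $(0,0,x_*)$. The qualitative assertions now follow from Section~\ref{sec:recap}.

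Put $w=y+f$ and $v=x_*+e_+$. Then $e_+=d+tw$ with $t\in\mathbb C$ real analytic in $(d,f)$. If $d=0$, then $(0,0,x_*)$ is a Ritz triplet, so $t=0$. Hence $t=O(\|d\|)$ and $e_+=O(\|d\|)$. The identity $\theta=e_+^HHe_+/\|v\|^2$ gives \eqref{eq:r3}.

By \eqref{eq:y}, the equation $w^H(H-\nu C-\theta I)v=0$ becomes
\begin{equation}\label{eq:galerkin}
x_*^HCe_++f^HHe_+=\nu\bigl(h+O(\|f\|+\|e_+\|)\bigr)+O(\|e_+\|^2).
\end{equation}
Since $v$ and $x_*$ are neutral, $2\Real(x_*^HCe_+)=-e_+^HCe_+$. Since $\nu$ and $h$ are real, the real part of \eqref{eq:galerkin} first gives $|\nu|\lesssim\|e_+\|(\|f\|+\|e_+\|)$, and then gives \eqref{eq:r2}.

Returning to \eqref{eq:galerkin}, we obtain $|x_*^HCe_+|\lesssim\|d\|(\|f\|+\|d\|)$. But $x_*^HCe_+=x_*^HCd+t(h+O(\|f\|))$. Solving for $t$ proves \eqref{eq:r1}.
\end{proof}

\section{Convergence analysis for nonsingular simple 2D-eigentriplets}\label{sec:simple}

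Throughout this section the target is nonsingular and simple, and $p=1+\sqrt2$. Let $G_*$ be the matrix of Lemma~\ref{lem:G} at the target, and put $N=G_*C$.

\subsection{Expansion of one step}

The subspace \eqref{eq:V} depends only on the line spanned by $x$. We represent this line by $x_*+e$ with $e\perp x_*$, so that $\|e\|\asymp\delta$.

\begin{lemma}\label{lem:step}
For small $\epsilon$, a step of the 2DRQI is a well-defined real analytic map $\Phi:(\mu,\lambda,e)\mapsto(\mu_+,\lambda_+,e_+)$, and
\begin{align}
e_+&=-G_*Se+O(\eta\delta\epsilon),\label{eq:s1}\\
h\mu_+&=-\Real\bigl((Ce+Sy)^HG_*Se\bigr)+O(\eta\delta\epsilon^2).\label{eq:s2}
\end{align}
Moreover,
\begin{equation}\label{eq:s3}
\delta_+\lesssim\eta\delta,\qquad|\mu_+|\lesssim\epsilon\delta_+,\qquad|\lambda_+|\lesssim\delta_+^2 .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $J(\mu,\lambda,x_*+e)$ is invertible, and $G=G_*+O(\epsilon)$. By Lemma~\ref{lem:G}, $Gx_*=-Ge$ and $GCx_*=-GCe$, and the subspace \eqref{eq:V} contains
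\[
u=(I-GM)x_*=x_*-GSe,\qquad w=(I-GM)y=y+G(Ce+Sy).
\]
Since $x_*^HG_*=0$, we have $x_*^Hu=1+O(\eta\delta\epsilon)$ and $x_*^Hw=O(\epsilon^2)$. Divide $u$ by $x_*^Hu$, and subtract $x_*^Hw$ times the result from $w$. This gives a basis as in Lemma~\ref{lem:ritz}, with
\[
d=-G_*Se+O(\eta\delta\epsilon),\qquad f=G_*(Ce+Sy)+O(\epsilon^2).
\]
The rule \eqref{eq:rule} selects the Ritz value near the origin, so $\Phi$ is real analytic.

As $x_*^HCG_*=0$, we have $x_*^HCd=O(\eta\delta\epsilon)$, and \eqref{eq:r1} gives \eqref{eq:s1}. Inserting $f$ and $e_+$ in \eqref{eq:r2} and using $G_*HG_*=G_*$ gives \eqref{eq:s2}. The three bounds in \eqref{eq:s3} follow from \eqref{eq:s1}, \eqref{eq:r2} and \eqref{eq:r3}, respectively.
\end{proof}

\subsection{Main result}

Below, ``almost every'' refers to Lebesgue measure on $\mathbb R^2$ times surface measure on the unit sphere of $\mathbb C^n$.

\begin{theorem}\label{thm:simple}
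Let $(\mu_*,\lambda_*,x_*)$ be a nonsingular simple 2D-eigentriplet, and let $D(\mu)=\det J(\mu,\lambda_*,x_*)$. There are constants $\kappa\ge1$ and $0<\bar\epsilon<1/\kappa$ such that the 2DRQI is well defined for all starts with $\epsilon_0\le\bar\epsilon$ and has the following properties.
\begin{enumerate}
\item[(i)] For all $k\ge0$,
\[
\delta_{k+1}\le\kappa\eta_k\delta_k,\qquad
|\mu_{k+1}-\mu_*|\le\kappa\epsilon_k\delta_{k+1},\qquad
|\lambda_{k+1}-\lambda_*|\le\kappa\delta_{k+1}^2 .
\]
Moreover, $\kappa\epsilon_k\le(\kappa\epsilon_0)^{P_k}$, where $P_0=1$, $P_1=2$ and $P_{k+1}=2P_k+P_{k-1}$. In particular, the order is at least $1+\sqrt2$.
\item[(ii)] If $D$ is nonconstant, then for almost every such start there is $\omega\in(0,\infty)$ with
\[
\delta_k=\exp\bigl(-(\omega+o(1))(1+\sqrt2)^k\bigr),\qquad
|\mu_k-\mu_*|=\delta_k^{\sqrt2+o(1)} .
\]
In particular, $\log\delta_{k+1}/\log\delta_k\to1+\sqrt2$.
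\item[(iii)] If $D$ is constant, there is $p'>1+\sqrt2$ such that the order is at least $p'$ for every such start.
\end{enumerate}
\end{theorem}

The exponents $P_k$ are $1,2,5,12,29,\dots$, whereas \cite[Theorem 5.1]{III} gives $1,2,4,8,16,\dots$ under the same hypotheses. In a single step, the bound on the error of $\mu$ improves from $O(\epsilon^2)$ to $O(\epsilon^3)$. By \eqref{eq:det}, case (ii) occurs whenever $n\ge3$ and $Z^HCZ$ is invertible.

With $\mu_*=\lambda_*=0$ we have $J(\mu,0,x_*)=J(0,0,x_*)-\mu\Diag(C,0)$, and hence $D(\mu)=D(0)\det(I-\mu N)$. So $D$ is constant exactly when $N$ is nilpotent.

The difficulty in (ii) is that the leading term of \eqref{eq:s2} can be an indefinite form, which may nearly vanish along an orbit. The next two lemmas bound the effect of such cancellations on average.

\begin{lemma}\label{lem:forms}
Suppose $N$ is not nilpotent, and put $\psi_k(q)=(N^kq)^HCG_*C(N^kq)$. For almost every $q\in x_*^\perp$ there is $c_q>0$ such that $|\psi_k(q)|\ge c_q^{k+1}$ and $\|N^kq\|\ge c_q^{k+1}$ for all $k\ge0$.
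\end{lemma}

\begin{proof}
Since $N^HC=CN$, the Hermitian matrix of $\psi_k$ is $Q_k=CN^{2k+1}$. Now $G_*Q_k=N^{2k+2}$, so $\|Q_k\|\ge R^{2k+2}/\|G_*\|$, where $R>0$ is the spectral radius of $N$. Also $Q_kx_*=0$, so $Q_k$ has the same norm on $x_*^\perp$.

Use real coordinates associated with an orthonormal eigenbasis of $Q_k$ on $x_*^\perp$. As a function of a suitable coordinate $\xi$, with the others fixed, $\psi_k$ equals $\pm\|Q_k\|\xi^2$ plus a constant. Hence the set where $|\psi_k|\le4^{-k}\|Q_k\|$ meets the unit ball in a set of measure $O(2^{-k})$.

By the Borel--Cantelli lemma and homogeneity, for almost every $q$ we have $|\psi_k(q)|\ge4^{-k}\|Q_k\|\|q\|^2$ for all large $k$. Each $\psi_k$ is also nonzero almost everywhere, and the first bound follows. The second follows from $|\psi_k(q)|\le\|CG_*C\|\|N^kq\|^2$ after decreasing $c_q$.
\end{proof}

The normalized logarithm in the next lemma is modeled on the Green functions of holomorphic dynamics.

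\begin{lemma}\label{lem:lower}
Suppose $N$ is not nilpotent. For almost every $(\mu_0,\lambda_0,e_0)$ near the origin,
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}p^{-k}\log(1/\|e_k\|)<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Identify $\mathbb R^2\times x_*^\perp$ isometrically with $\mathbb R^{2n}$. The map $\Phi$ is real analytic and vanishes to second order at $0$. It therefore extends holomorphically to a neighborhood of a closed ball $\mathbb B\subset\mathbb C^{2n}$, centered at $0$ and of radius less than one, which it maps into itself.

Fix a real point $(\alpha,\alpha',q)\in\mathbb B$ with $\alpha\neq0$ and $q$ as in Lemma~\ref{lem:forms}. Constants in this proof may depend on this point. In the coordinates just chosen, put
\[
z(t)=(\alpha t^2,\alpha't^3,tq),\qquad(\mu_k(t),\lambda_k(t),e_k(t))=\Phi^k(z(t)).
\]
All coordinates of $\Phi^k(z(t))$ are holomorphic near the closed unit disc and bounded by one on it.

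We claim that for each fixed $k$, as real $t\downarrow0$,
\begin{equation}\label{eq:taylor}
\mu_k=\alpha_kt^{a_k}+O(t^{a_k+1}),\qquad
\lambda_k=O(t^{a_k+1}),\qquad
e_k=\beta_kt^{b_k}N^kq+O(t^{b_k+1}).
\end{equation}
Here the implied constants may depend on $k$, $(a_0,b_0,\alpha_0,\beta_0)=(2,1,\alpha,1)$, and
\[
a_{k+1}=a_k+2b_k,\quad b_{k+1}=a_k+b_k,\quad
\alpha_{k+1}=-\alpha_k\beta_k^2\psi_k(q)/h,\quad\beta_{k+1}=-\alpha_k\beta_k .
\]
Note that $a_k>b_k\ge1$. Assume \eqref{eq:taylor} for $k$. Then $\eta_k=O(t^{a_k})$ and $\epsilon_k=O(t^{b_k})$, so \eqref{eq:s1} gives the claim for $e_{k+1}$. In \eqref{eq:s2}, the term $-\mu_ke_k^HCG_*Ce_k$ supplies the stated leading term. The other terms have orders at least $a_k+2b_k+1$, $2a_k+b_k$ or $a_k+3b_k$, each of which exceeds $a_{k+1}$. Finally, $\lambda_{k+1}=O(t^{2b_{k+1}})$ and $2b_{k+1}>a_{k+1}$. This proves the claim.

The recurrences give $a_k+\sqrt2b_k=(2+\sqrt2)p^k$. Put $\log^+=\max\{\log,0\}$ and
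\[
L_k=\log^+(1/|\alpha_k|)+\sqrt2\log^+(1/|\beta_k|).
\]
By Lemma~\ref{lem:forms}, $L_{k+1}\le pL_k+O(k+1)$, so $L_k=O(p^k)$.

Choose a real coordinate in which $N^kq$ has largest modulus. That coordinate of $e_k(t)$ has the form $t^{b_k}g_k(t)$ with $g_k$ holomorphic. The maximum principle gives $|g_k|\le1$ on the unit disc. The bound on $L_k$ and Lemma~\ref{lem:forms} give $\log(1/|g_k(0)|)=O(p^k)$. By Lemma~\ref{lem:harnack},
\[
\int_0^{1/2}\log\frac1{\|e_k(t)\|}\,dt
\le\int_0^{1/2}\Bigl(b_k\log\frac1t+\log\frac1{|g_k(t)|}\Bigr)dt=O(p^k).
\]
The integrand on the left is nonnegative. By Fatou's lemma, the start $z(t)$ satisfies \eqref{eq:liminf} for almost every $t\in(0,1/2)$.

This holds for almost every real $(\alpha,\alpha',q)\in\mathbb B$, and \eqref{eq:liminf} defines a Borel set. By Fubini's theorem, there is a single $t>0$ for which $z(t)$ satisfies \eqref{eq:liminf} for almost every such $(\alpha,\alpha',q)$. For this $t$, the map $(\alpha,\alpha',q)\mapsto z(t)$ is a linear isomorphism, which completes the proof.
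\end{proof}

\paragraph{Proof of Theorem~\ref{thm:simple}.}
(i) The one-step bounds are \eqref{eq:s3}. They give $\eta_{k+1}\lesssim\epsilon_k\delta_{k+1}$, and hence $\epsilon_{k+1}\le2\delta_{k+1}\lesssim\epsilon_k^2$. So the iterates remain in the domain of Lemma~\ref{lem:step}. For $k\ge1$ we also get $\epsilon_{k+1}\lesssim\eta_k\delta_k\lesssim\epsilon_{k-1}\epsilon_k^2$. For $\kappa$ large enough, the scaled errors $\hat\epsilon_k=\kappa\epsilon_k$ therefore satisfy
\begin{equation}\label{eq:rec}
\hat\epsilon_{k+1}\le\hat\epsilon_k^{\,2}\quad(k\ge0),\qquad
\hat\epsilon_{k+1}\le\hat\epsilon_k^{\,2}\hat\epsilon_{k-1}\quad(k\ge1).
\end{equation}
Induction gives $\hat\epsilon_k\le\hat\epsilon_0^{P_k}$, and $P_k\asymp p^k$.

(ii) Take a start satisfying \eqref{eq:liminf}, and put $U_k=\log(1/\hat\epsilon_k)$. These numbers are finite, positive and increasing. By \eqref{eq:rec} and $2+1/p=p$, the sequence
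\[
W_k=p^{-k}(U_k+U_{k-1}/p)
\]
is nondecreasing. Since $W_k\le2p^{-k}U_k$, \eqref{eq:liminf} shows that its limit $W>0$ is finite. The numbers $u_k=p^{-k}U_k$ satisfy $u_k=W_k-p^{-2}u_{k-1}$, so they tend to $\omega=W/(1+p^{-2})$. As $\delta_k\asymp\epsilon_k$ for $k\ge1$, this is the assertion about $\delta_k$.

Because $1+1/p=p-1=\sqrt2$, part (i) now gives
\[
|\mu_k|\lesssim\epsilon_{k-1}\delta_k=\delta_k^{\sqrt2+o(1)},\qquad
|\mu_k|+|\lambda_k|\gtrsim\delta_{k+1}/\delta_k=\delta_k^{\sqrt2+o(1)} .
\]
Since $|\lambda_k|\lesssim\delta_k^2$, the assertion about $\mu_k$ follows.

(iii) Here $N^n=0$. For $k\ge1$, \eqref{eq:s1} and \eqref{eq:s3} allow us to write
\[
e_{k+1}=-(\mu_kN+F_k)e_k,\qquad|\mu_k|\lesssim\epsilon_k\epsilon_{k-1},\qquad\|F_k\|\lesssim\epsilon_k^2 .
\]
Suppose that, for some $k\ge1$ and small $t$,
\begin{equation}\label{eq:hyp}
\hat\epsilon_{k-1}\le t,\qquad\hat\epsilon_k\le t^p .
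\end{equation}
Then \eqref{eq:rec} gives $\hat\epsilon_{k+i}\le t^{p^{i+1}}$ for $i\ge-1$. For $i\ge0$ put $\sigma_i=t^{p^{i+1}+p^i}=t^{p^{i+2}-p^{i+1}}$. We have $|\mu_{k+i}|\lesssim\sigma_i$ and $\|F_{k+i}\|\lesssim t\sigma_i$.

Expand the product of $j\in\{n,n+1\}$ consecutive factors $\mu_{k+i}N+F_{k+i}$. Every nonzero term contains some $F_{k+i}$. Thus
\[
\hat\epsilon_{k+j}\lesssim t\,\sigma_0\cdots\sigma_{j-1}\,t^p=t^{p^{j+1}+1},
\]
and so $\hat\epsilon_{k+j}\le t^{p^{j+1}+1/2}$ for small $t$. Hence \eqref{eq:hyp} holds again with $(k,t)$ replaced by $(k+n+1,t^\Lambda)$, where $\Lambda=p^{n+1}+1/(2p)$. It holds initially with $k=1$ and $t=\hat\epsilon_0^{1/2}$. Since $\hat\epsilon_k$ is nonincreasing, the order is at least $p'=\Lambda^{1/(n+1)}>p$. \hfill$\Box$

\section{Convergence analysis for nonsingular multiple 2D-eigentriplets}\label{sec:double}

In this section we assume that the target is nonsingular and multiple, and that
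\begin{equation}\label{eq:assume}
H\text{ is positive semidefinite},\qquad\dim(\cE+C\cE)=4 .
\end{equation}
An example is $H=\Diag(0,0,1,1)$ and $C=\left[\begin{smallmatrix}\Diag(1,-1)&I_2\\I_2&0\end{smallmatrix}\right]$.

The numbers $c$ and $-\gamma^2$ in \eqref{eq:CE} are the trace and determinant of the compression of $C$ to $\cE$, so they do not depend on $x_*\in\cX_*$. Put
\[
s_*=\frac{(c,\,2\gamma^2)}{|c|+2\gamma^2}\in\mathbb R^2,\qquad\ell=\sqrt{c^2+4\gamma^2}.
\]

\subsection{Properties of the 2D Ritz triplets}

\begin{lemma}\label{lem:two}
If $\epsilon$ is small and $\eta>0$, then $C$ is indefinite on $\cV(\mu,\lambda,x)$, and this subspace has exactly two Ritz values. For some $\tau\asymp\eta^2$, they are $O(\tau\epsilon)$ and $\tau(s_*+O(\epsilon))$. The Ritz vector $v$ of the second satisfies $\dist(v,\cX_*)\asymp\eta$ and $|v^Hx|=|c|/\ell+O(\epsilon)$.
\end{lemma}

\begin{proof}
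Let $\bar x\in\cX_*$ be nearest to $x$, and put $e=x-\bar x$ and $\bar y=\Pi C\bar x/\gamma$. All estimates below are uniform in $\bar x$, because $\cX_*$ is compact. By Lemma~\ref{lem:G}, the subspace is spanned by
\[
u=\bar x-GSe,\qquad w=\bar y+GS\bar y .
\]
Here $G=\bar G+O(\epsilon)$, where $\bar G$ is the matrix of that lemma at $(0,0,\bar x)$.

By \eqref{eq:assume}, the vectors $\bar x,C\bar x,\bar y,C\bar y$ are independent. Since $\ker\bar G=\Span\{\bar x,C\bar x\}$, it follows that $\|\bar GS\bar y\|\asymp\eta$. The range $\{\bar x,C\bar x\}^\perp$ of $\bar G$ meets $\cE$ only in $0$, so $H$ is positive definite on it. Therefore
\[
\sigma:=w^HHw\asymp\eta^2,\qquad u^HHw=O(\eta^2\delta),\qquad u^HHu=O(\eta^2\delta^2).
\]
An orthonormal basis $V=[u,w](I+O(\eta))$ thus satisfies $HV=O(\eta)$ and
\[
\sigma^{-1}V^HHV=\begin{bmatrix}0&0\\0&1\end{bmatrix}+O(\epsilon),\qquad
V^HCV=\begin{bmatrix}0&\gamma\\\gamma&c\end{bmatrix}+O(\epsilon).
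\]
The two limiting matrices do not commute. Substitution shows that their 2D-eigentriplets are
\[
\bigl(0,\,0,\,(1,0)^T\bigr)\quad\text{and}\quad\bigl(2c/\ell^2,\ 4\gamma^2/\ell^2,\ (-c,2\gamma)^T/\ell\bigr).
\]
Analytic dependence gives the stated Ritz values, with $\tau=\sigma(2|c|+4\gamma^2)/\ell^2$. It also gives $v=(-c\bar x+2\gamma\bar y)/\ell+O(\epsilon)$ up to phase, and hence the formula for $|v^Hx|$.

In particular $v$ is near $\cX_*$, and Lemma~\ref{lem:neutral}(ii) gives $\dist(v,\cX_*)\lesssim\eta$. The reverse bound follows from $\eta^2\asymp v^HHv\le\|H\|\dist(v,\cX_*)^2$.
\end{proof}

\subsection{Main result}

The first Ritz value in Lemma~\ref{lem:two} is the more accurate one. The rule \eqref{eq:rule} can nevertheless select the second at every step.

\begin{theorem}\label{thm:double}
Let the target be nonsingular and multiple and satisfy \eqref{eq:assume}. Suppose that $\epsilon_0$ is small and
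\begin{equation}\label{eq:cone}
\|(\mu_0-\mu_*,\lambda_0-\lambda_*)-\eta_0s_*\|_1<\eta_0/2 .
\end{equation}
Then the iterates of the 2DRQI satisfy
\[
\eta_{k+1}\asymp\eta_k^2,\qquad\delta_{k+1}\asymp\eta_k,\qquad|x_{k+1}^Hx_k|\to|c|/\ell<1 .
\]
Thus the order is exactly two, and the vectors $x_k$ do not converge, even up to phase.
\end{theorem}

\begin{proof}
Suppose $s=(\mu_k,\lambda_k)$ satisfies $\|s-\eta_ks_*\|_1<\eta_k/2$ and $\epsilon_k$ is small. Then $\eta_k>0$, and $\tau\le\eta_k=\|s\|_1$ in Lemma~\ref{lem:two}. The 1-norm distance from $s$ to the second Ritz value is at most
\[
\|s-\tau s/\eta_k\|_1+\tau/2+O(\tau\epsilon_k)=\eta_k-\tau/2+O(\tau\epsilon_k).
\]
The distance to the first is at least $\eta_k-O(\tau\epsilon_k)$. So the second is selected.

Being of the form $\tau(s_*+O(\epsilon_k))$, it again satisfies the condition in \eqref{eq:cone}. Lemma~\ref{lem:two} gives $\eta_{k+1}\asymp\eta_k^2$ and $\delta_{k+1}\asymp\eta_k$. By induction, $\eta_k$ decreases to zero, $\epsilon_k=O(\epsilon_0)$ for all $k$, and $\epsilon_k\to0$. The limit of $|x_{k+1}^Hx_k|$ follows from the same lemma.
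\end{proof}

\section{A revised 2DRQI and its convergence analysis}\label{sec:revised}

\subsection{The revised iteration}

We make three changes. First, near a simple target the two systems are solved in sequence, so that the second solution approximates the eigenvector derivative more accurately. Repeated solves are used in a related way in derivative-interpolating subspace methods \cite{AMV}. Second, near a multiple target the new vector is chosen close to the old one, which prevents the behavior of Theorem~\ref{thm:double}.

Third, the shift is offset by a number $\rho_k\ge0$. To see why, let the target be transversal with $m\ge3$. Then $Z^HHZ$ is singular. By \eqref{eq:det}, for every $\mu$ near $\mu_*$ there is $\lambda$ near $\lambda_*$ for which $J(\mu,\lambda,x_*)$ is singular. An offset that dominates $\eta_k$ avoids this breakdown. Regularization governed by the residual is familiar from the Levenberg--Marquardt method \cite{YF}, and an imaginary offset is used for the classical Rayleigh quotient iteration in \cite{FGS}.

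Define
\[
r_k=\|(A-\mu_kC-\lambda_kI)x_k\|+|x_k^HCx_k| .
\]
The iteration stops if $r_k=0$. It starts from $(\mu_0,\lambda_0,x_0)$ with $\|x_0\|=1$ and $\rho_0=\sqrt{r_0}$. Step $k$ is as follows.
\begin{enumerate}
\item Factor $M_k=A-\mu_kC-(\lambda_k+\rho_k)I$ and solve $M_ku=x_k$.
\item If the previous step took branch (S), solve $M_kw=Cu$. Otherwise, and for $k=0$, solve $M_kw=Cx_k$. Let $V_k$ be an orthonormal basis matrix of $\cV_k=\Span\{u,w\}$.
\item Take one of two branches.
\begin{enumerate}
\item[(S)] If $\|M_kV_k\|^2>\rho_k$, the next iterate is the Ritz triplet of $\cV_k$ that minimizes \eqref{eq:rule}. Put $\rho_{k+1}=0$, unless this makes $M_{k+1}$ singular, in which case put $\rho_{k+1}=r_{k+1}^2$.
\item[(M)] Otherwise, let $x_{k+1}$ be a unit neutral vector of $\cV_k$ nearest to $x_k$. Using \eqref{eq:nutheta}, put
\[
\mu_{k+1}=\Real\nu(x_{k+1}),\qquad\lambda_{k+1}=\theta(x_{k+1}),\qquad
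\rho_{k+1}=\rho_kr_{k+1}|\log r_{k+1}| .
\]
\end{enumerate}
\end{enumerate}
The vector in (M) is explicit. In the basis $V$ of \eqref{eq:neutral}, its coordinates have the moduli shown there and the phases of the entries of $V^Hx_k$.

\subsection{Main result}

\begin{theorem}\label{thm:revised}
In each of the following cases the revised 2DRQI is well defined. It either stops at a 2D-eigentriplet with 2D-eigenvalue $(\mu_*,\lambda_*)$ or converges as stated.
\begin{enumerate}
\item[(i)] Let the target be nonsingular and simple, and let $\epsilon_0$ be small. Then $\zeta_k=\max\{\delta_k,|\mu_k-\mu_*|^{2/3}\}$ tends to zero, and
\[
\zeta_{k+1}\lesssim\zeta_k^3,\qquad|\lambda_k-\lambda_*|\lesssim\zeta_k^2\qquad(k\ge1).
\]
In particular, the order is at least $3$.
\item[(ii)] Let the target be transversal, with any $m\ge2$, and let $\eta_0+\|x_0-x_*\|$ be small. Then $x_k$ tends to some $x_\infty\in\cX_*$, and $\eta_k+\|x_k-x_\infty\|$ converges with order at least $(3+\sqrt5)/2$.
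\end{enumerate}
\end{theorem}

If the compression of $C$ to $\cE$ is invertible, as it is in the nonsingular multiple case, then by compactness of $\cX_*$ it suffices in (ii) that $\epsilon_0$ be small.

The proof rests on two lemmas, one for each branch.

\begin{lemma}\label{lem:S}
Let the target be nonsingular and simple. Suppose that $\delta$ is small, $|\mu|\le\delta$, $|\hat\lambda|\lesssim\delta^2$, and $M=H-\mu C-\hat\lambda I$ is invertible. Put $\zeta=\max\{\delta,|\mu|^{2/3}\}$. Then
\[
\Span\{M^{-1}x,\ M^{-1}CM^{-1}x\}=\Span\{x_*+d,\ y+f\}
\]
for some $d,f\perp x_*$ with $\|d\|\lesssim\zeta^3$ and $\|f\|\lesssim\zeta^{3/2}$.
\end{lemma}

\begin{proof}
Put $\hat x=x(\mu)=x_*+\mu y+O(\mu^2)$ and $\Delta=\lambda(\mu)-\hat\lambda$. Then $\Delta\neq0$, and $\Delta=O(\delta^2)$ because $\lambda'(0)=0$. We have
\[
M^{-1}=\Delta^{-1}\hat x\hat x^H+K,\qquad
K=(M+\hat x\hat x^H)^{-1}(I-\hat x\hat x^H)=H^\dagger+O(\zeta^{3/2}).
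\]
Since $Kx=O(\delta)$, $|\hat x^Hx|\asymp1$ and $\mu^2\le\zeta^3$,
\[
u:=\frac{\Delta M^{-1}x}{\hat x^Hx}=\hat x+\frac{\Delta Kx}{\hat x^Hx}=x_*+\mu y+O(\zeta^3).
\]
Put $\xi=\hat x^HCu/\hat x^Hx$. This is $O(\zeta^{3/2})$ because $x_*$ is neutral. As $Cu-\xi x\perp\hat x$,
\[
w:=M^{-1}(Cu-\xi x)=K(Cu-\xi x)=y+O(\zeta^{3/2}).
\]
The subspace is therefore spanned by $u-\mu w=x_*+O(\zeta^3)$ and $w$. Normalizing these two vectors as in the proof of Lemma~\ref{lem:step} gives $d$ and $f$.
\end{proof}

\begin{lemma}\label{lem:M}
Let the target be transversal, and let $\tau>0$ be small. Suppose that
\begin{equation}\label{eq:inv}
\|x-x_*\|\le\tau,\qquad0<\rho\le\tau,\qquad\eta\le\tau\rho .
\end{equation}
Then the step with offset $\rho$ and second right-hand side $Cx$ is well defined and takes branch (M). With constants independent of $\tau$,
\[
\|x_+-x\|\lesssim\delta,\qquad\delta_+\asymp r_+\lesssim\rho\delta,\qquad\eta_+\lesssim\rho r_+ .
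\]
\end{lemma}

\begin{proof}
Put $\hat S=S+\rho I$ and $M=H-\hat S$. The spectral decomposition of $H$ gives $T_0:=-\rho(H-\rho I)^{-1}=\Pi+O(\rho)$. Since $M=(H-\rho I)(I+T_0S/\rho)$, the matrix $M$ is invertible, and
\[
-\rho M^{-1}=\Pi+O(\tau),\qquad HM^{-1}=I+\hat SM^{-1}=O(1).
\]
Hence $-\rho M^{-1}[x,Cx]=[x_*,\gamma y]+O(\tau)$. Orthonormalizing these columns gives a basis $V$ of the search space $\cV$ with
\[
V=[x_*,y]+O(\tau),\qquad MV=O(\rho),\qquad HV=O(\rho).
\]
By \eqref{eq:CE}, $\det(V^HCV)=-\gamma^2+O(\tau)$, so $C$ is indefinite on $\cV$. Also $\|MV\|^2\le\rho$ for small $\tau$, so branch (M) is taken.

Let $\bar x\in\cX_*$ be nearest to $x$, and put $e=x-\bar x$. Since $\hat Sx\in\Span\{x,Cx\}$ and $M\bar x=-\hat S\bar x$, the space $\cV$ contains
\[
v=-M^{-1}\hat Sx=\bar x-M^{-1}\hat Se .
\]
Thus $v-\bar x=O(\delta)$ and $Hv=O(\rho\delta)$. Moreover, $\|V^HCv\|=\gamma+O(\tau)$. By Lemma~\ref{lem:neutral}(i), $\cV$ contains a unit neutral vector within $O(\delta)$ of $v$, and hence of $x$. The choice of $x_+$ now gives $\|x_+-x\|\lesssim\delta$. As $x_+-v\in\cV$,
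\[
a:=\|Hx_+\|\le\|Hv\|+\|HV\|\,\|x_+-v\|\lesssim\rho\delta .
\]

Next, $V^HHx_+=(HV)^HH^\dagger Hx_+=O(\rho a)$. Both formulas in \eqref{eq:nutheta} are bounded by a multiple of $\|V^HHx_+\|$, so $\eta_+\lesssim\rho a$. Since $x_+$ is neutral, $r_+=a+O(\eta_+)\asymp a$. Finally, $\delta_+\asymp a$ by Lemma~\ref{lem:neutral}(ii).
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:revised}.}
In both cases $r_0\lesssim\epsilon_0$.

(i) For small $\mu$, the only eigenvalue of $H-\mu C$ near zero is $\lambda(\mu)$. If $r_k=0$ near the target, then $\lambda_k=\lambda(\mu_k)$ and $\lambda'(\mu_k)=0$. Since $\lambda''(0)\ne0$, this forces $\mu_k=\lambda_k=0$.

Suppose $r_0>0$. Then $|\lambda(\mu_0)-\lambda_0|\le r_0<\rho_0$, so $M_0$ is invertible, and $\cV_0=\cV(\mu_0,\lambda_0+\rho_0,x_0)$. By the proof of Lemma~\ref{lem:step}, $\cV_0$ is close to $\Span\{x_*,y\}$. Since $Hy\ne0$, we have $\|M_0V_0\|\gtrsim1$. So branch (S) is taken, and it selects the Ritz value near the origin. By \eqref{eq:s3}, $\delta_1\lesssim\epsilon_0$, and the following holds for $k=1$:
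\begin{equation}\label{eq:invS}
x_k\text{ is neutral},\qquad|\mu_k|\le\delta_k,\qquad|\lambda_k|\lesssim\delta_k^2 .
\end{equation}
The constant in the last bound comes from \eqref{eq:r3} and will be the same at every step.

Assume \eqref{eq:invS} with $\zeta_k$ small and $r_k>0$, following a step in branch (S). The choice of $\rho_k$ makes $M_k$ invertible. Also $r_k\lesssim\delta_k$, so $|\lambda_k+\rho_k|\lesssim\delta_k^2$. Thus Lemma~\ref{lem:S} applies with $\hat\lambda=\lambda_k+\rho_k$. As before, branch (S) is taken and selects the Ritz value near the origin. Lemma~\ref{lem:ritz} gives
\[
\delta_{k+1}\lesssim\zeta_k^3,\qquad
|\mu_{k+1}|\lesssim\zeta_k^{3/2}\delta_{k+1}\lesssim\zeta_k^{9/2},\qquad
|\lambda_{k+1}|\lesssim\delta_{k+1}^2 .
\]
Hence \eqref{eq:invS} holds for $k+1$ and $\zeta_{k+1}\lesssim\zeta_k^3$. Induction proves (i).

(ii) We have
\[
\Pi(H-\mu_0C-\lambda_0I)x_0=-\mu_0\gamma y-\lambda_0x_*+O(\eta_0\|x_0-x_*\|),
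\]
so $\eta_0\lesssim r_0$. This settles the case $r_0=0$. Otherwise $\eta_0/\rho_0\lesssim\sqrt{r_0}$. Fix $\tau$ so small that Lemma~\ref{lem:M} applies and gives $\delta_+\le\delta/2$. For starts close enough to the target, \eqref{eq:inv} holds at step $0$.

Suppose it holds at steps $0,\dots,k$. Then all these steps take branch (M), and Lemma~\ref{lem:M} gives $\delta_j\le2^{-j}\delta_0$ for $j\le k+1$. Consequently
\[
\|x_{k+1}-x_*\|\le\|x_0-x_*\|+O(\delta_0),\qquad r_{k+1}\lesssim\delta_0,
\]
with constants independent of $k$. If $r_{k+1}=0$, the lemma gives $\eta_{k+1}=0$, and the iteration stops as claimed. Otherwise
\[
0<\rho_{k+1}\le\rho_k/2,\qquad\eta_{k+1}/\rho_{k+1}\lesssim1/|\log r_{k+1}| .
\]
So \eqref{eq:inv} holds at step $k+1$, provided the start lies in a small neighborhood of the target that does not depend on $k$.

If the iteration does not stop, then $r_k,\rho_k\to0$, and $r_{k+1}\lesssim\rho_kr_k$ for $k\ge1$. By Lemma~\ref{lem:golden}, $r_k$ converges with order at least $(3+\sqrt5)/2$. The increments of $x_k$ are summable, so $x_k$ tends to some $x_\infty\in\cX_*$. For $k\ge1$,
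\[
\eta_k+\|x_k-x_\infty\|\lesssim r_k+\sum_{j\ge k}\delta_j\lesssim r_k ,
\]
which completes the proof. \hfill$\Box$

\section{Conclusions}\label{sec:concl}

The best local orders valid for the 2DRQI over all problems are $1+\sqrt2$ at nonsingular simple 2D-eigentriplets and $2$ at nonsingular multiple ones. The second statement combines \cite[Theorem 6.1]{III} with Theorem~\ref{thm:double}. With no additional factorizations or solves, the revised iteration raises these orders to at least $3$ and $(3+\sqrt5)/2$, and it also covers singular transversal 2D-eigentriplets.

We have not shown that the orders of the revised iteration are exact, and we have not analyzed rounding errors. Singular 2D-eigentriplets with $\Pi Cx_*=0$, such as degenerate critical points of a simple eigencurve, are not covered.

\appendix
\section{Basic inequalities}

The first inequality is a standard consequence of Harnack's inequality.

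\begin{lemma}\label{lem:harnack}
There is an absolute constant $K$ with the following property. If $g$ is holomorphic near the closed unit disc, $|g|\le1$ on the disc, and $g(0)\ne0$, then
\[
\int_0^{1/2}\log\frac1{|g(t)|}\,dt\le K\log\frac1{|g(0)|}.
\]
\end{lemma}

\begin{proof}
Write $g$ as a product of finitely many Blaschke factors $(t-a)/(1-\bar at)$ and a function with no zeros in the open disc. Every factor has modulus at most one on the disc. Both sides of the inequality are additive over factors, so we may treat each separately.

If a factor has no zeros in $|t|<3/4$, minus the logarithm of its modulus is nonnegative and harmonic there. By Harnack's inequality, its values on $[0,1/2]$ are at most five times its value at $0$.

A Blaschke factor with $|a|<3/4$ has modulus at least $|t-\Real a|/2$ on $[0,1/2]$. Its integral is therefore bounded by an absolute constant, while $\log(1/|a|)\ge\log(4/3)$.
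\end{proof}

\begin{lemma}\label{lem:golden}
Let $r_k,\rho_k>0$ tend to zero. Suppose that $r_{k+1}\le\kappa\rho_kr_k$ and $\rho_{k+1}=\rho_kr_{k+1}|\log r_{k+1}|$ for all large $k$. Then $r_k$ converges with order at least $\varphi^2=(3+\sqrt5)/2$, where $\varphi=(1+\sqrt5)/2$.
\end{lemma}

\begin{proof}
Put $U_k=\log(1/r_k)$, $R_k=\log(1/\rho_k)$ and $L_k=U_k+\varphi R_k$. All three tend to infinity. The function $u-\log u$ increases for $u\ge1$, so for large $k$,
\[
U_{k+1}\ge U_k+R_k-\log\kappa,\qquad
R_{k+1}=R_k+U_{k+1}-\log U_{k+1}\ge U_k+2R_k-O(\log L_k).
\]
Since $1+\varphi=\varphi^2$ and $1+2\varphi=\varphi^3$, it follows that for large $k$,
\[
L_{k+1}\ge\varphi^2L_k-O(\log L_k)\ge\varphi^2L_k(1-L_k^{-1/2})\ge2L_k .
\]
Thus $\sum L_k^{-1/2}$ converges, and $\liminf\varphi^{-2k}L_k>0$. The claim follows from $U_{k+1}\ge L_k/\varphi-\log\kappa$.
\end{proof}

\end{document}
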